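# High-dimensional covariance estimation in sparse graphical models without summable correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating, in spectral norm, the covariance matrix $\Sigma$ of a Gaussian vector in $\mathbb R^p$ whose concentration matrix $\Theta=\Sigma^{-1}$ is sparse. Known guarantees require a sample size polynomial in $\|\Sigma\|_2$, or in the row sums $\sum_j|\Sigma_{ij}|$. Both grow with $p$ when correlations have long range. We show that once the graph can be identified, the relevant quantity is instead the sum of squares $B_\Sigma=\max_i\sum_j\Sigma_{ij}^2$.

Our estimator adds *imaginary* noise to the neighborhood regression coefficients and inverts the resulting complex matrix. For bounded degree and bounded $\|\Theta\|_2$, its relative error is $O(\sqrt{B_\Sigma\log p/n})$, whatever the condition number. Thus $O(\log p)$ samples can suffice when $\|\Sigma\|_2$ is as large as $\sqrt p$, a regime in which the same estimator without the noise fails.

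We also prove lower bounds. For bounded degree and variances, with $\|\Sigma\|_2\le K\le p^{1/6}$, $B_\Sigma\le B$ and edge weights at least $\theta$, the optimal sample size is $\min\{K^2,\ \theta^{-2}+B\}$ up to a factor $\log p$. With no bound on $\|\Sigma\|_2$ or $B_\Sigma$, it is $p^{1/2}$ when the edges are strong and $p^{2/3}$ when they may be weak, up to the same factor.

## 1 Introduction

When the dimension $p$ of a random vector exceeds the number $n$ of observations, its covariance matrix can be estimated only under structural assumptions. Accuracy in spectral norm is of particular interest, because it controls the leading eigenvalues and the principal components. The sample covariance is accurate in this norm only when $n$ exceeds the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|_2$ [15]. Thresholding does much better when $\Sigma$ is nearly sparse [3].

In a graphical model, the sparse matrix is the inverse $\Theta=\Sigma^{-1}$. Meinshausen and Bühlmann [18] estimate its support by neighborhood regression. Rothman et al. [21] and Ravikumar, Wainwright, Raskutti and Yu [20] analyze the $\ell_1$-penalized log-determinant program. The latter authors track the quantity $K_\Sigma=\max_i\sum_j|\Sigma_{ij}|$ and allow it to grow. For maximum degree $d$, with their Hessian and incoherence parameters held fixed, their Corollary 4 gives
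$$\|\widehat\Sigma-\Sigma\|_2\lesssim K_\Sigma^2\,d\sqrt{\frac{\log p}{n}}\qquad\text{when } n\gtrsim K_\Sigma^6d^2\log p. \tag{1}$$
They express doubt that their analysis captures the true dependence on such parameters [20, Section 5.3].

Later work removed incoherence and found optimal rates for $\Theta$ under eigenvalue bounds [5, 6]. The graph itself can be learned with no bound on the condition number [14, 19]. These advances do not extend to $\Sigma$. The error in an estimate of $\Theta$ has order $d\sqrt{\log p/n}$, and the usual argument for inverting it needs this error to be below $\lambda_{\min}(\Theta)$. That requires $n\gtrsim d^2\|\Sigma\|_2^2\log p$. Learning the distribution in total variation needs no conditioning, but takes $n\gtrsim p$ samples [11]. So the general guarantees with logarithmic sample size exclude fields near a phase transition, which are those where sparse interactions produce dominant principal components.

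This paper determines what long-range correlation costs. Our first result is an estimator whose relative error is governed by $B_\Sigma=\max_i\sum_j\Sigma_{ij}^2$. It inverts an estimate of $\Theta$ whose error may exceed $\lambda_{\min}(\Theta)$ by a power of $p$. Our second result shows that the dependence on $B_\Sigma$ is optimal. It also shows that the minimax risk jumps at the sample size where the graph becomes identifiable. Below that size, no estimator improves on the factor $K_\Sigma^2$ in (1) over sparse models, even when $B_\Sigma$ is bounded.

Several ingredients come from earlier work. Conditioning on the complement of an independent set is Besag's coding method [2]. Imaginary noise was used to remove bias in measurement error models by Stefanski and by Stefanski and Cook [22, 23]. Chen, Cheng and Fan [9] use asymmetry for a related purpose in eigenvalue estimation. The proof uses Gaussian decoupling [16] and iterates the noncommutative Khintchine inequality, as in [12]. One lower bound combines Assouad's method with mixtures, following Cai and Zhou [7]. The new step is that, under circular complex noise, the Neumann series for the inverse converges far beyond the radius given by norm bounds.

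Section 2 defines the estimator. Section 3 states the results and illustrates them. Section 4 proves them, with the lower bound constructions deferred to appendices. Section 5 discusses what remains open.

**Notation.** For a matrix $M$, we write $\|M\|_2$, $\|M\|_F$ and $\|M\|_{S_q}$ for the spectral, Frobenius and Schatten norms. The largest absolute row sum is $\|M\|_\infty$, and the largest absolute entry is $\|M\|_{\max}$. A standard complex Gaussian has independent $N(0,1/2)$ real and imaginary parts. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They are absolute unless stated otherwise. We assume $p\ge2$.

## 2 Background and problem set-up

### 2.1 Gaussian graphical models

We observe $n$ independent copies of $X\sim N(0,\Sigma)$, with sample covariance $\widehat\Sigma^n$. Let $G$ be a graph on $\{1,\dots,p\}$ such that $\Theta_{ij}=0$ whenever $i\ne j$ are not adjacent. Write $\partial i$ for the set of neighbors of $i$, and let $d\ge1$ bound the degrees $d_i=|\partial i|$. Fix a proper coloring of $G$ with $\chi$ colors. Greedy coloring gives $\chi\le d+1$.

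Put $t_i=1/\Theta_{ii}$, $T=\operatorname{diag}(t_i)$ and $A=I-T\Theta$. Given the other coordinates, $X_i$ is Gaussian with mean $\sum_{j\in\partial i}A_{ij}X_j$ and variance $t_i$. Moreover,
$$\Sigma=(I-A)^{-1}T .$$

### 2.2 Neighborhood regression with imaginary noise

Split the sample into $\chi$ batches of size $m=\lfloor n/\chi\rfloor\ge 2d$, one for each color. For node $i$ we use only the batch of its color. In that batch, let $y_i\in\mathbb R^m$ hold the observations of $X_i$, and let $D_i\in\mathbb R^{m\times d_i}$ hold those of $X_{\partial i}$.

As a function of $D_i$ alone, choose $U_i\in\mathbb R^{m\times d_i}$ with $U_i^TU_i=I$ and $U_i^TD_i=0$. Define a complex matrix $\widetilde A$ whose $i$th row vanishes outside $\partial i$, and on $\partial i$ equals
$$(D_i^TD_i)^{-1}D_i^Ty_i+\sqrt{-1}\,(D_i^TD_i)^{-1/2}U_i^Ty_i . \tag{2}$$
The real part is the least squares estimate. The imaginary part is pure noise, taken from the residuals, with the same conditional law as the least squares error.

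Let $\hat t_i$ be the residual sum of squares of this regression divided by $m-d_i$, and let $\widehat T=\operatorname{diag}(\hat t_i)$. Our estimator is
$$\widehat\Sigma=\text{the symmetric part of }\ \operatorname{Re}\big[(I-\widetilde A)^{-1}\big]\,\widehat T. \tag{3}$$
We set it to zero if the inverse does not exist. It has no tuning parameter, and costs $p$ small regressions and one matrix inversion.

### 2.3 Tail and moment bounds

We use the following known facts.

**(F1)** The least singular value of an $m\times k$ standard Gaussian matrix, $k\le m$, is at least $\sqrt m-\sqrt k-\sqrt{2L}$ with probability at least $1-e^{-L}$ [10].

**(F2)** If $Q$ is chi-square with $k\ge L$ degrees of freedom, then $|Q/k-1|\le4\sqrt{L/k}$ with probability at least $1-2e^{-L}$ [17].

**(F3)** Let $\zeta_a$ be independent standard complex Gaussians, let $M_a$ be fixed matrices, and let $q\ge2$ be even. Then [4]
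$$\Big(\mathbb E\Big\|\sum_a\zeta_aM_a\Big\|_{S_q}^q\Big)^{1/q}\le\sqrt q\,\max\Big\{\Big\|\Big(\sum_aM_aM_a^*\Big)^{1/2}\Big\|_{S_q},\ \Big\|\Big(\sum_aM_a^*M_a\Big)^{1/2}\Big\|_{S_q}\Big\}.$$
The complex case follows from the real one by splitting each $\zeta_a$ into its two parts. When the $M_a$ are vectors, the right side is at most $\sqrt q\,(\sum_a\|M_a\|_2^2)^{1/2}$.

**(F4)** If $\max_i\Sigma_{ii}\le v$ and $n\ge C\log p$, then $\|\widehat\Sigma^n-\Sigma\|_{\max}\le Cv\sqrt{\log p/n}$ with probability at least $0.99$ [20, Lemma 1].

**(F5)** $\mathbb E\|\widehat\Sigma^n-\Sigma\|_2\asymp\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n$ [15].

## 3 Main results and some consequences

### 3.1 Conditions on the covariance

The two measures of long-range dependence that we compare are
$$K_\Sigma=\max_i\sum_j|\Sigma_{ij}|\qquad\text{and}\qquad B_\Sigma=\max_i\sum_j\Sigma_{ij}^2 .$$
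In statistical mechanics they are called the susceptibility and the bubble diagram; see [1]. They satisfy
$$\|\Theta\|_2^{-2}\le B_\Sigma\le\|\Sigma\|_2\max_i\Sigma_{ii},\qquad \|\Sigma\|_2\le K_\Sigma\le\sqrt{pB_\Sigma}. \tag{4}$$
As Section 3.4 shows, $B_\Sigma$ can stay bounded while $\|\Sigma\|_2$ has order $\sqrt p$. We impose no incoherence condition and no condition on the signs of $\Theta$.

### 3.2 Rates in spectral norm

We first take $G$ as given.

**Theorem 1.** *Let $\tau\ge1$, and put*
$$\varepsilon_n=\|\Theta\|_2\sqrt{\frac{\tau\,\chi\, d\,B_\Sigma\log p}{n}} .$$
*If $\varepsilon_n\le c$, then with probability at least $1-p^{-\tau}$ the estimator (3) satisfies*
$$\|\widehat\Sigma-\Sigma\|_2\le C\varepsilon_n\|\Sigma\|_2 .$$

By standard perturbation bounds, every leading eigenspace separated by a gap of order $\|\Sigma\|_2$ is recovered with error $O(\varepsilon_n)$. The number $\lambda_{\min}(\Theta)$, which measures the distance to criticality, is estimated with *relative* error $O(\varepsilon_n)$, however small it is.

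### 3.3 Minimax rates and the role of model selection

Now let the graph be unknown. Fix $d\ge6$ and $v\ge v_0$, where $v_0$ is an absolute constant given in Appendix A. Let $\mathcal F(K,B,\theta)$ be the set of positive definite matrices $\Theta$ such that:

- each row has at most $d$ nonzero off-diagonal entries, all of absolute value at least $\theta$;
- $\|\Theta\|_\infty\le1$ and $\max_i\Sigma_{ii}\le v$;
- $\|\Sigma\|_2\le K$ and $B_\Sigma\le B$.

The second condition fixes the scale and says that no variable is nearly determined by the others. Define the minimax relative error
$$\mathfrak R_n(K,B,\theta)=\inf\Big\{r:\ \text{some estimator has }\sup_{\mathcal F(K,B,\theta)}\mathbb P\big[\|\widehat\Sigma-\Sigma\|_2>r\|\Sigma\|_2\big]\le\tfrac1{10}\Big\}.$$
The zero estimator shows that $\mathfrak R_n\le1$. By (4), assuming $B\le K$ loses only a constant factor.

**Theorem 2.** *There are constants $c,C$, depending only on $d$ and $v$, such that the following holds whenever $C\le B\le K\le p^{1/6}$ and $0\le\theta\le c$.*

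*(a) If $\theta\ge C\sqrt{\log p/n}$, then*
$$c\min\Big\{1,\sqrt{\frac{B+\log p}{n}}\Big\}\le\mathfrak R_n(K,B,\theta)\le C\sqrt{\frac{B\log p}{n}} .$$

*(b) If $\theta\le c\sqrt{\log p/n}$, then*
$$c\min\Big\{1,K\sqrt{\frac{\log p}{n}}\Big\}\le\mathfrak R_n(K,B,\theta)\le CK\sqrt{\frac{\log p}{n}} .$$

*The lower bound in (a) and the upper bound in (b) hold for every $\theta\le c$. The former holds even if the graph is known. Both upper bounds are attained in polynomial time.*

Hence the sample size needed for a fixed small relative error is
$$\min\{K^2,\ \theta^{-2}+B\},$$
up to a factor $\log p$. For bounded $B$, both rates are sharp up to constants. In particular, if $\theta\le1/K$, the risk falls by a factor of order $K$ as $n$ passes through $\theta^{-2}\log p$. Thus model selection, which has little effect on spectral norm rates in well-conditioned models of bounded degree, can improve them here by a power of $p$.

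We can also drop the restrictions on $\|\Sigma\|_2$ and $B_\Sigma$ altogether.

**Corollary 1.** *With constants depending only on $d$ and $v$, for $p\ge C$ and $p^{-1/4}\le\theta\le c$,*
$$c\min\Big\{1,\frac{p^{1/4}}{\sqrt n}\Big\}\le\mathfrak R_n(\infty,\infty,\theta)\le Cp^{1/4}\sqrt{\frac{\log p}{n}},$$
$$c\min\Big\{1,\frac{p^{1/3}}{\sqrt n}\Big\}\le\mathfrak R_n(\infty,\infty,0)\le Cp^{1/3}\sqrt{\frac{\log p}{n}}.$$

So, with no correlation decay at all, a sparse inverse reduces the sample size from $p$ to about $p^{2/3}$. Strong edges reduce it to about $p^{1/2}$. Neither exponent can be improved.

### 3.4 Comparison to plug-in estimators

#### 3.4.1 Illustration: Free fields on lattices

Let $\Theta$ be the weighted Laplacian of a cube with $p$ sites in $\mathbb Z^\nu$, $\nu\ge4$, with zero boundary condition. The edge weights are arbitrary unknown numbers in $[1/2,1]$. Then $\|\Sigma\|_2\asymp p^{2/\nu}$ and $\operatorname{tr}\Sigma\asymp p$, with constants depending on $\nu$.

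The heat kernel obeys $(e^{-t\Theta})_{ii}\le C_\nu(1+t)^{-\nu/2}$ [8], and it decays exponentially once $t\gg p^{2/\nu}$. Since
$$\sum_j\Sigma_{ij}^2=\int_0^\infty t\,(e^{-t\Theta})_{ii}\,dt,$$
we get $B_\Sigma=O(1)$ for $\nu\ge5$ and $B_\Sigma=O(\log p)$ for $\nu=4$. Theorem 1 therefore needs $O(\log p)$ and $O(\log^2p)$ samples, respectively.

By comparison, the sample covariance needs $p^{1-2/\nu}$ samples. The usual bound for inverting an estimate of $\Theta$ needs $p^{4/\nu}\log p$, and (1) needs at least $p^{12/\nu}$. A method designed for this example could exploit the smoothness of the leading eigenvectors. Theorem 1 uses no such information.

#### 3.4.2 Illustration: Expander graphs

There is a constant $\gamma\in(0,1]$ such that, for every even $\ell\ge4$, some 3-regular graph on $\ell$ vertices has a Laplacian $\Lambda_\ell$ with second smallest eigenvalue at least $\gamma$; see [13]. For even $p$, take
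$$\Theta=(1-p^{-1/2})\Lambda_p/3+p^{-1/2}I . \tag{5}$$
Then $\|\Sigma\|_2=\sqrt p$ and $B_\Sigma=O(1)$. With a greedy coloring, the estimator (3) is therefore consistent as soon as $n/\log p\to\infty$. The imaginary part is essential to this.

**Proposition 1.** *In model (5), let $\widehat\Sigma_{\rm real}$ be the estimator (3) with the imaginary term of (2) omitted. If $n/\log^3p\to\infty$ and $n/\sqrt p\to0$, then $\|\widehat\Sigma_{\rm real}-\Sigma\|_2/\|\Sigma\|_2\to1$ in probability.*

The proof is in Appendix C.

## 4 Proofs of main results

### 4.1 Circular noise approach

Put $Z=T^{-1}(\widetilde A-A)$, so that
$$(I-\widetilde A)^{-1}\widehat T=(\Theta-Z)^{-1}\,T^{-1}\widehat T. \tag{6}$$
Formally, $(\Theta-Z)^{-1}=\sum_{k\ge0}\Sigma(Z\Sigma)^k$. The norm $\|Z\Sigma\|_2$ may be a power of $p$, so the terms cannot be bounded by multiplying norms.

With real noise, $Z\Sigma Z$ has a nonzero mean, which shifts the small eigenvalues of $\Theta$. With circular noise, every such mean vanishes, and we may replace the $k$ copies of $Z$ by independent matrices. Each factor then costs only $\sqrt{B_\Sigma}$. The replacement loses $k^{k/2}$, which is affordable for $k\lesssim\log p$. At that order $(Z\Sigma)^k$ is already a contraction, and this controls the rest of the series.

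### 4.2 Auxiliary results

Call a random matrix *$\sigma$-circular* if its rows are independent and row $i$ has the following form. It vanishes outside $\partial i$, and on $\partial i$ it equals $\Gamma_i\zeta_i$, where $\zeta_i$ is a standard complex Gaussian vector and $\Gamma_i$ is a fixed real symmetric matrix with $\|\Gamma_i\|_2\le\sigma$.

Let $W_1,W_2,\dots$ be independent matrices with independent standard complex Gaussian entries on $E=\{(i,j):j\in\partial i\}$, and zeros elsewhere.

#### 4.2.1 Law of the noise

Let $\mathcal D$ be the $\sigma$-field generated by the observations, in each batch, of all nodes whose color differs from that of the batch. Since the coloring is proper, every $D_i$ is $\mathcal D$-measurable.

**Lemma 1.** *If $m\ge C(d+L)$, there is an event in $\mathcal D$ of probability at least $1-pe^{-L}$ on which $Z$ is, conditionally on $\mathcal D$, $\sigma$-circular with $\sigma^2=8\|\Theta\|_2^2/m$.*

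*Proof.* The submatrix of $\Theta$ indexed by one color class is diagonal, and the batches are independent. Hence, given $\mathcal D$, the vectors $\xi_i=y_i-D_iA_{i,\partial i}^T$ are independent over all $i$, with $\xi_i\sim N(0,t_iI_m)$.

Let $V_i=D_i(D_i^TD_i)^{-1/2}$. By (2), row $i$ of $Z$ is
$$t_i^{-1}(D_i^TD_i)^{-1/2}\big(V_i^T\xi_i+\sqrt{-1}\,U_i^T\xi_i\big).$$
The columns of $[V_i,U_i]$ are orthonormal, so this row has the required form with $\Gamma_i^2=2\Theta_{ii}(D_i^TD_i)^{-1}$. The rows of $D_i$ have covariance at least $\|\Theta\|_2^{-1}I$. By (F1), $D_i^TD_i\succeq\frac m4\|\Theta\|_2^{-1}I$ for all $i$, except with probability $pe^{-L}$. ∎

#### 4.2.2 Decoupling

**Lemma 2.** *Let $Z$ be $\sigma$-circular, and let $F$ be a complex $k$-linear map into a finite-dimensional normed space. For $q\ge1$,*
$$\mathbb E\|F(Z,\dots,Z)\|^q\le(\sigma^2k)^{kq/2}\,\mathbb E\|F(W_1,\dots,W_k)\|^q .$$

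*Proof.* Let $Z'$ be independent of $Z$, with independent rows $(\sigma^2I-\Gamma_i^2)^{1/2}\zeta_i'$. Then $Y_0=(Z+Z')/\sigma$ has the law of $W_1$. Let $Y_1,\dots,Y_{k-1}$ be further independent matrices with this law. By unitary invariance of complex Gaussian vectors, we may take
$$W_l=k^{-1/2}\sum_{r=0}^{k-1}e^{2\pi\sqrt{-1}\,rl/k}\,Y_r,\qquad l=1,\dots,k .$$
Thus $\sigma\sqrt k\,W_l=Z+\Xi_l$. The tuple $(\Xi_1,\dots,\Xi_k)$ is independent of $Z$, and its law is unchanged when all its members are multiplied by the same complex number of modulus one.

Expand $F(Z+\Xi_1,\dots,Z+\Xi_k)$ by multilinearity. A term with $j\ge1$ factors $\Xi_l$ is multiplied by the $j$th power of that number, so its conditional mean given $Z$ is zero. Therefore
$$F(Z,\dots,Z)=(\sigma^2k)^{k/2}\,\mathbb E[F(W_1,\dots,W_k)\mid Z].$$
Jensen's inequality finishes the proof. ∎

#### 4.2.3 Control of decoupled products

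**Lemma 3.** *Let $q\ge2$ be even and let $\rho=\sqrt{qdB_\Sigma}$. For a fixed matrix $M_0$, define $M_l=M_{l-1}W_l\Sigma$. Then*
$$x_l:=\max_h\big(\mathbb E\|M_le_h\|_2^q\big)^{1/q}\le\rho^lx_0 . \tag{7}$$
*If $M_0=\Sigma$, then also*
$$z_l:=\big(\mathbb E\|M_l\|_{S_q}^q\big)^{1/q}\le(l+1)\,\rho^l\,p^{1/q}\,\|\Sigma\|_2 . \tag{8}$$

*Proof.* Write $M=M_{l-1}$, so that
$$M_l=\sum_{(i,j)\in E}(W_l)_{ij}J_{ij},\qquad J_{ij}=Me_ie_j^T\Sigma .$$
Apply the vector case of (F3) conditionally on $M$, and then the triangle inequality in $L_{q/2}$. This gives
$$\big(\mathbb E\|M_le_h\|_2^q\big)^{2/q}\le q\,\Big\|\sum_{(i,j)\in E}\|Me_i\|_2^2\,\Sigma_{jh}^2\Big\|_{L_{q/2}}\le q\,x_{l-1}^2\,dB_\Sigma,$$
which proves (7).

For (8), the two sums in (F3) are
$$\sum_EJ_{ij}J_{ij}^*=M\operatorname{diag}\Big(\sum_{j\in\partial i}\|\Sigma e_j\|_2^2\Big)M^*\preceq dB_\Sigma\,MM^*,\qquad\sum_EJ_{ij}^*J_{ij}=\Sigma H\Sigma,$$
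where $H$ is diagonal with $H_{jj}=\sum_{i\in\partial j}\|Me_i\|_2^2$. We have
$$\|(\Sigma H\Sigma)^{1/2}\|_{S_q}=\|H^{1/2}\Sigma\|_{S_q}\le\|\Sigma\|_2\Big(\sum_jH_{jj}^{q/2}\Big)^{1/q}.$$
Also $\|H_{jj}\|_{L_{q/2}}\le dx_{l-1}^2$, and $x_{l-1}\le\rho^{l-1}\sqrt{B_\Sigma}$ by (7). Bounding the maximum in (F3) by a sum, we obtain
$$z_l\le\rho z_{l-1}+\sqrt{qd}\,x_{l-1}\,p^{1/q}\|\Sigma\|_2\le\rho z_{l-1}+\rho^lp^{1/q}\|\Sigma\|_2 .$$
Since $z_0\le p^{1/q}\|\Sigma\|_2$, (8) follows by induction. ∎

The factors $\|\Sigma\|_2$ and $p^{1/q}$ each occur only once in (8), regardless of $l$.

#### 4.2.4 Control of the inverse

**Lemma 4.** *Let $Z$ be $\sigma$-circular, let $L\ge\log p$ be an integer, and suppose that $\varepsilon:=\sigma\sqrt{dB_\Sigma L}\le1/36$. With probability at least $1-e^{-L}$, the matrix $\Theta-Z$ is invertible and*
$$\|(\Theta-Z)^{-1}-\Sigma\|_2\le72\,\varepsilon\,\|\Sigma\|_2 .$$

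*Proof.* Let $P_k=\Sigma(Z\Sigma)^k$. For $1\le k\le L$, take $q=2\lceil L/k\rceil$. Then $2L\le kq\le4L$ and $p^{1/q}\le e^{k/2}$. Lemma 2 and (8) give
$$\big(\mathbb E\|P_k\|_2^q\big)^{1/q}\le(k+1)(\sigma^2dB_\Sigma kq)^{k/2}e^{k/2}\|\Sigma\|_2\le(4\sqrt e\,\varepsilon)^k\|\Sigma\|_2 .$$
Since $4e^{3/2}<18$, Markov's inequality shows that
$$\|P_k\|_2\le(18\varepsilon)^k\|\Sigma\|_2 \tag{9}$$
except with probability $e^{-kq}\le e^{-2L}$.

Next apply Lemma 2 and (7) with $M_0=I$, $q=2$ and $k=L$:
$$\mathbb E\|(Z\Sigma)^L\|_F^2\le(\sigma^2L)^L\,p\,(2dB_\Sigma)^L\le(2e\varepsilon^2)^L .$$
Hence $\|(Z\Sigma)^L\|_2\le1/2$ except with probability $4(2e\varepsilon^2)^L\le e^{-2L}$. The total probability of the exceptional events is at most $(L+1)e^{-2L}\le e^{-L}$.

Outside these events, $Z\Sigma$ has spectral radius less than one. So $\Theta-Z=(I-Z\Sigma)\Theta$ is invertible, and
$$(\Theta-Z)^{-1}-\Sigma=\sum_{k\ge1}P_k=\Big(\sum_{k=1}^LP_k\Big)\big(I-(Z\Sigma)^L\big)^{-1}.$$
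By (9), the first factor has norm at most $36\varepsilon\|\Sigma\|_2$. The second has norm at most $2$. ∎

### 4.3 Proof of Theorem 1

Take $L=\lceil(\tau+3)\log p\rceil\le C\tau\log p$. By (4), $\|\Theta\|_2^2B_\Sigma\ge1$. So $\varepsilon_n\le c$ implies $m\ge n/(2\chi)$ and $m\ge C(d+L)$.

Lemma 1 applies, and its value of $\sigma$ satisfies $\sigma\sqrt{dB_\Sigma L}\le C\varepsilon_n\le1/36$. Lemma 4, applied conditionally on $\mathcal D$, gives
$$\|(\Theta-Z)^{-1}-\Sigma\|_2\le C\varepsilon_n\|\Sigma\|_2 .$$
Each $(m-d_i)\hat t_i/t_i$ is chi-square with $m-d_i$ degrees of freedom. By (F2), $\|T^{-1}\widehat T-I\|_2\le C\sqrt{L/m}\le C\varepsilon_n$ except with probability $2pe^{-L}$.

By (6),
$$(I-\widetilde A)^{-1}\widehat T-\Sigma=\big[(\Theta-Z)^{-1}-\Sigma\big]T^{-1}\widehat T+\Sigma\,(T^{-1}\widehat T-I),$$
and the right side has norm at most $C\varepsilon_n\|\Sigma\|_2$. Taking real and symmetric parts fixes $\Sigma$ and does not increase the spectral norm. The failure probability is at most $(3p+1)e^{-L}\le p^{-\tau}$. ∎

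### 4.4 Proof of Theorem 2

**Upper bounds.** This part does not use $B\le K\le p^{1/6}$. Since $\mathfrak R_n\le1$, we may assume that the rate in question is below a small constant.

We select the graph by the argument of Cai, Liu and Luo [5]. Let $\lambda=Cv\sqrt{\log p/n}$, and work on the event $\|\widehat\Sigma^n-\Sigma\|_{\max}\le\lambda$ of (F4). For each $j$, find by linear programming a vector $z$ with
$$\|z\|_1\le1,\qquad\|\widehat\Sigma^nz-e_j\|_\infty\le\lambda .$$
The column $\Theta e_j$ is feasible. Every feasible $z$ satisfies
$$\|z-\Theta e_j\|_\infty\le\|\Theta\|_\infty\|\Sigma z-e_j\|_\infty\le2\lambda .$$
Collect these vectors as columns, and set to zero all entries of absolute value at most $2\lambda$. The resulting matrix $\check\Theta$ vanishes wherever $\Theta$ does, and $\|\check\Theta-\Theta\|_{\max}\le4\lambda$.

If $\theta>4\lambda$, the off-diagonal support of $\check\Theta$ is the true graph. Compute (3) on the selected graph, with a deterministic greedy coloring. On our event the result equals the estimator computed on the true graph. Theorem 1 with $\tau=5$ and a union bound give (a).

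For any $\theta$, we have $\|\check\Theta-\Theta\|_2\le4(d+1)\lambda$. When this is at most $1/(2K)$, the ordinary Neumann series gives $\|\check\Theta^{-1}-\Sigma\|_2\le8(d+1)\lambda K\|\Sigma\|_2$. This is (b).

**Lower bounds.** The following lemmas are proved in Appendices A and B.

**Lemma 5 (Strong edges).** *If $\ell$ is even and $C\le\ell\le\sqrt p$, then*
$$\mathfrak R_n(C\ell,\,C\ell,\,1/48)\ge c\min\{1,\sqrt{\ell/n}\}.$$
*The bound holds over a family of models that share one graph.*

**Lemma 6 (Weak edges).** *Let $\ell$ be even, with $C\le\kappa\le\ell\le2\kappa^2$ and $s:=p/(\ell^2\kappa)\ge C$. If $0<\delta\le c/\kappa$ and $n\delta^2\le c\log s$, then*
$$\mathfrak R_n(2\kappa,\ C\kappa^2/\ell,\ \delta)\ge\kappa\delta/8 .$$
*The bound holds over a family of models with $K_\Sigma\le2\kappa$.*

For (a), Lemma 5 with $\ell$ a small multiple of $B$ gives $c\min\{1,\sqrt{B/n}\}$. Next consider the $p$ diagonal models $\Sigma=I+\delta e_je_j^T$, with $\delta=c\min\{1,\sqrt{\log p/n}\}$. They are $\delta$-separated in spectral norm. The law of the sample under each has Kullback–Leibler divergence at most $n\delta^2$ from its law under $\Sigma=I$. Fano's inequality [24] gives the term $\sqrt{\log p/n}$.

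For (b), let $c_2$ be the constant $c$ of Lemma 6, and put
$$\delta=c_1\min\{1,\sqrt{\log p/n}\},\qquad\kappa=\min\{K/2,\ c_2/\delta\}.$$
Take an even $\ell\in[\kappa^2,2\kappa^2]$. Then $\ell^2\kappa\le K^5$, so $s\ge p^{1/6}\ge K$. For $c_1$ small enough, the hypotheses of Lemma 6 hold. Its class lies in $\mathcal F(K,B,\theta)$, because $\theta\le\delta$ and $B\ge C$. Finally, $\kappa\delta\ge c\min\{1,K\sqrt{\log p/n}\}$. ∎

### 4.5 Proof of Corollary 1

The first lower bound is Lemma 5 with $\ell\asymp\sqrt p$. The second is Lemma 6 with $\ell=\kappa$ a small multiple of $p^{1/3}$ and $\delta=c\min\{\kappa^{-1},n^{-1/2}\}$.

For the upper bounds, let $\kappa_0=p^{1/2}$ in the first case and $\kappa_0=p^{1/3}$ in the second. Put $\eta=\sqrt{p/(\kappa_0n)}$. The claimed bound is $C\eta\sqrt{\log p}$, so we may assume that $\eta\sqrt{\log p}$ is small. In the first case this implies $\theta\ge C\sqrt{\log p/n}$. By (F5) and Markov's inequality, with probability at least $0.99$,
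$$\|\widehat\Sigma^n-\Sigma\|_2\le C\eta\max\{\|\Sigma\|_2,\kappa_0\},\qquad\text{where } C\eta\le1/2 .$$

If $\|\widehat\Sigma^n\|_2\ge\kappa_0$, return $\widehat\Sigma^n$. On the above event we then have $\|\Sigma\|_2\ge\kappa_0/2$, and the relative error is $O(\eta)$.

Otherwise, return the corresponding estimator of Section 4.4. On the above event we then have $\|\Sigma\|_2\le2\kappa_0$, and $B_\Sigma\le2v\kappa_0$ by (4). The upper bounds of Section 4.4 give relative error $O(\eta\sqrt{\log p})$ in both cases. ∎

## 5 Discussion

The row sums $K_\Sigma$ play two different roles in covariance estimation. When edges may be too weak to detect, their effects can add up coherently, and the factor $K_\Sigma^2$ in (1) reflects a real obstacle. When the graph can be identified, the remaining errors can be made to cancel, and square summability of the correlations is enough.

Several questions remain. The bounds in Theorem 2(a) differ by up to $\sqrt{\log p}$ when $B$ grows. We have not determined the optimal dependence on the degree, and the factor $\chi$ comes from sample splitting. Lemma 1 relies on Gaussianity, whereas [20] allows general tails. Finally, our lower bounds concern all sparse models. We do not claim that the hard instances satisfy the incoherence condition of [20], nor do we determine how the penalized log-determinant estimator itself behaves when $B_\Sigma$ is bounded and $K_\Sigma$ is large.

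## Appendix A: Proof of Lemma 5

Both lower bounds are built from one block. For even $\ell$ and $4\le\kappa\le\ell$, let
$$\Theta_0=\Lambda_\ell/24+\kappa^{-1}I,\qquad S_0=\Theta_0^{-1}.$$
Put $C_0=24/\gamma$ and $v_0=2(1+C_0)$, and let $u$ be the normalized all-ones vector. Then $\|\Theta_0\|_\infty\le1/2$ and
$$S_0=\kappa uu^T+R,\qquad Ru=0,\qquad0\preceq R\preceq C_0I . \tag{10}$$
So the diagonal entries of $S_0$ are at most $v_0/2$, and $B_{S_0}\le\kappa^2/\ell+C_0^2$. Since $\Theta_0$ is an M-matrix, $S_0$ has nonnegative entries, and hence $\|S_0\|_\infty=\|S_0\|_2=\kappa$. In both constructions, unused coordinates are independent standard Gaussians.

**Construction.** Take $\kappa=\ell$ and $N=\ell/2$. Form blocks numbered $0,\dots,N$, with normalized indicator vectors $u_0,\dots,u_N$. Partition block $0$ into pairs $\{i_a,i_a'\}$, $1\le a\le N$, and choose two vertices $j_a,j_a'$ in block $a$. Let
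$$w_a=e_{i_a}-e_{i_a'}+e_{j_a}-e_{j_a'} .$$
Let $\Theta_1$ be the block diagonal matrix plus $\frac1{24}\sum_aw_aw_a^T$. Every $w_a$ is orthogonal to every $u_b$, so
$$\Sigma_1=\Theta_1^{-1}=\ell\sum_{b=0}^Nu_bu_b^T+R_1,\qquad R_1u_b=0,\qquad0\preceq R_1\preceq C_0I .$$

For $\omega\in\{\pm1\}^N$ and $\delta=c\min\{n^{-1/2},N^{-1/2}\}\le1/48$, define
$$\Theta_\omega=\Theta_1+\Delta_\omega,\qquad\Delta_\omega=\delta\sum_a\omega_a(e_{i_a}e_{j_a}^T+e_{j_a}e_{i_a}^T).$$
These matrices share one graph, of degree at most $6$. Their edge weights are at least $1/48$ in absolute value, and $\|\Theta_\omega\|_\infty\le1$.

The submatrix of $\Sigma_1$ indexed by the $i_a$ has trace at most $Nv_0/2$. The submatrix indexed by the $j_a$ has spectral norm at most $v_0/2$, because these vertices lie in different blocks. Hence
$$\|\Sigma_1^{1/2}\Delta_\omega\Sigma_1^{1/2}\|_F\le\eta:=v_0\delta\sqrt N\le1/2 .$$
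It follows that $0\prec\Sigma_\omega\preceq2\Sigma_1$. So the variances are at most $v_0$, $\|\Sigma_\omega\|_2\le2\ell$, and $B_{\Sigma_\omega}\le2v_0\ell$ by (4). It also follows that the law of the sample under $\Theta_\omega$ has Kullback–Leibler divergence at most $n\eta^2\le c^2v_0^2N$ from its law under $\Theta_1$.

**Separation.** The Neumann series gives $\|\Sigma_\omega-\Sigma_1+\Sigma_1\Delta_\omega\Sigma_1\|_2\le2\ell\eta^2$. Moreover, $u_0^T\Sigma_1\Delta_\omega\Sigma_1u_a=\ell\delta\omega_a$ for $a\ge1$. If $\omega$ and $\omega'$ differ in at least $N/4$ places, then for $c$ small,
$$\|\Sigma_\omega-\Sigma_{\omega'}\|_2\ge\ell\delta\sqrt N-4\ell\eta^2\ge\tfrac12\ell\delta\sqrt N .$$
By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign vectors with pairwise distances at least $N/4$. By Fano's inequality, every estimator has error at least $\ell\delta\sqrt N/4$ with probability at least $1/2$ under one of these models. Dividing by $2\ell$ proves the lemma. ∎

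## Appendix B: Proof of Lemma 6

**Construction.** Let $N=\lfloor p/(3\ell)\rfloor\ge p/(6\ell)$. Take $N$ left copies and $2N$ right copies of the block $\Theta_0$, and let $\Sigma_0$ be the resulting block diagonal covariance.

Draw independent uniform signs $\omega_1,\dots,\omega_N$. For each $i\le\ell$, independently draw a uniform injection $\phi_i:\{1,\dots,N\}\to\{1,\dots,2N\}$. Join vertex $i$ of left block $a$ to vertex $i$ of right block $\phi_i(a)$, with weight $\delta\omega_a$. Let $\Delta$ be the symmetric matrix of these weights, and put $\Theta=\Sigma_0^{-1}+\Delta$.

The new edges form a matching, so $\|\Delta\|_2=\|\Delta\|_\infty=\delta$. We may assume $\kappa\delta\le1/20$. From $\Sigma=(I+\Sigma_0\Delta)^{-1}\Sigma_0$ and $\Theta\succeq(1-\kappa\delta)\Sigma_0^{-1}$ we obtain
$$K_\Sigma\le2\kappa,\qquad B_\Sigma\le4B_{\Sigma_0}\le C\kappa^2/\ell,\qquad\|\Sigma\|_{\max}\le v_0 . \tag{11}$$
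So all these models lie in the stated class. The bounds (11) also hold if some of the new edges are deleted.

**Reduction to estimating signs.** Let $u_a$ be the normalized indicator of left block $a$, and let $w$ be the normalized indicator of the whole right side. Then
$$u_a^T\Sigma_0w=0,\qquad u_a^T\Sigma_0\Delta\Sigma_0w=\frac{\kappa^2\delta\,\omega_a}{\sqrt{2N}},\qquad\|\Sigma-\Sigma_0+\Sigma_0\Delta\Sigma_0\|_2\le2\kappa^3\delta^2 .$$
Given any estimator, put $\hat\omega_a=-\operatorname{sign}(u_a^T\widehat\Sigma w)$. If at least $N/4$ of these signs are wrong, then
$$\|\widehat\Sigma-\Sigma\|_2\ge\frac{\kappa^2\delta}{\sqrt8}-2\kappa^3\delta^2>\frac{\kappa^2\delta}{4}\ge\frac{\kappa\delta}{8}\,\|\Sigma\|_2 .$$
We will show that each sign is wrong with probability at least $2/5$. The expected number of errors is then at least $2N/5$, so there are at least $N/4$ errors with probability at least $1/5$. This proves the lemma.

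Fix $a$, and condition on the signs and edges of all other left blocks. It suffices to show that the conditional laws of the sample given $\omega_a=1$ and given $\omega_a=-1$ are within $1/5$ in total variation.

**Truncation.** Let $P_0$ be the law of the sample when the new edges at block $a$ are deleted. Under $P_0$, that block has covariance $S_0$ and is independent of the other coordinates. Call their covariance $S$; it satisfies (11).

The partners $\pi=(\pi_1,\dots,\pi_\ell)$ of the vertices of block $a$ are independent, and uniform on disjoint sets of size $N+1$. Define
$$f_\pi(j)=\sum_{i=1}^\ell|S_{\pi_ij}| .$$
This is a sum of independent variables in $[0,v_0]$, with mean at most $2\kappa/N\le12\kappa\ell/p$. Since $\kappa\le\ell$ and $\ell^2\kappa\le p$, that mean is at most $12p^{-1/3}$.

Put $h=6v_0$. The Chernoff bound gives $\mathbb P[f_\pi(j)>h]\le(12ep^{-1/3}/h)^6\le Cp^{-2}$. Call $\pi$ *good* if $\max_jf_\pi(j)\le h$. Then $\pi$ is good except with probability $C/p$.

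Let $P_{\pm,\pi}$ be the law of the sample given $\omega_a=\pm1$ and $\pi$. Put $Q_\pm=\mathbb E_\pi[\mathbf 1_{\{\pi\text{ good}\}}P_{\pm,\pi}]$.

**Second moment.** Let $\Pi$ be the matrix with rows $e_{\pi_i}^T$, and put $F=\delta S_0^{1/2}\Pi S^{1/2}$. Then $\|F\|_2^2\le2\kappa^2\delta^2\le1/200$. Define $F'$ in the same way from an independent copy $\pi'$, and put
$$H=FF^T,\qquad H'=F'F'^T,\qquad M=FF'^T+F'F^T .$$
For signs $\alpha,\alpha'$, a Gaussian integral gives $\int dP_{\alpha,\pi}\,dP_{\alpha',\pi'}/dP_0=e^{g(\alpha\alpha')}$, where
$$g(t)=\frac n2\log\frac{\det(I-H)\det(I-H')}{\det(I-H-H'-tM)},\qquad|t|\le1 .$$

Suppose that $\pi$ and $\pi'$ are good. Then $\|\Pi S\Pi^T\|_2\le h$, so $0\preceq H\preceq h\delta^2S_0$. By (10) and $\ell\le2\kappa^2$,
$$\|H\|_F^2\le h^2\delta^4(\kappa^2+C_0^2\ell)\le C\delta^2,$$
and likewise for $H'$. The linear terms in the expansion of $g(0)$ cancel, so
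$$|g(0)|\le Cn(\|H\|_F^2+\|H'\|_F^2)\le Cn\delta^2 .$$
Next write
$$FF'^T=\delta^2\sum_{i,i'}S_{\pi_i\pi'_{i'}}\,(S_0^{1/2}e_i)(S_0^{1/2}e_{i'})^T .$$
With $V=\sum_{i'}f_\pi(\pi'_{i'})$, this gives $|g'(t)|\le n\|M\|_{S_1}\le Cn\delta^2V$. Consequently, with $x=Cn\delta^2$,
$$\int\frac{(dQ_+-dQ_-)^2}{dP_0}=2\,\mathbb E\big[\mathbf 1_{\{\pi,\pi'\text{ good}\}}(e^{g(1)}-e^{g(-1)})\big]\le4e^x\,\mathbb E\big[\mathbf 1_{\{\pi\text{ good}\}}(e^{xV}-1)\big].$$

Given a good $\pi$, the variable $V$ is a sum of independent terms in $[0,h]$. Its mean is at most $N^{-1}\sum_jf_\pi(j)\le2\kappa\ell/N\le12/s$. By convexity of the exponential,
$$\mathbb E[e^{xV}\mid\pi]\le\exp(12e^{xh}/s).$$
The assumption $n\delta^2\le c\log s$ gives $e^x\le e^{xh}\le s^{1/4}$. So the integral above is at most $Cs^{-1/2}$. By the Cauchy–Schwarz inequality, the two conditional laws are within $Cs^{-1/4}+C/p\le1/5$ in total variation. ∎

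## Appendix C: Proof of Proposition 1

In model (5), $T=I$ and the rows of $A$ sum to $1-p^{-1/2}$. With $u=p^{-1/2}\mathbf 1$, we have $\Sigma=\sqrt p\,uu^T+R$, where $Ru=0$ and $\|R\|_2\le C$. Also $m\asymp n$.

Let $Y=\operatorname{Re}Z$. By the proof of Lemma 1, its rows are, given $\mathcal D$, independent centered Gaussian vectors with covariances $(D_i^TD_i)^{-1}$. The matrices $\Sigma_{\partial i,\partial i}$ have eigenvalues in $[1/2,C]$, and $m/\log p\to\infty$. Hence, uniformly in $i$,
$$m(D_i^TD_i)^{-1}=\Sigma_{\partial i,\partial i}^{-1}+o_P(1),\qquad\text{and}\qquad\|Y\|_2=O_P\big(\sqrt{\log p/m}\big).$$

The compression of $\Theta-Y$ to $u^\perp$ therefore has an inverse of norm $O_P(1)$. The corresponding Schur complement is the scalar
$$\mu=p^{-1/2}-u^TYu-u^TYRYu+O_P(\|Y\|_2^3).$$
The first and last terms are $o_P(1/m)$ by the assumptions on $n$. So is the second, which is $O_P((pm)^{-1/2})$.

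The quadratic form $u^TYRYu$ has conditional variance $O_P(\|R\|_F^2/(pm)^2)=O_P(1/(pm^2))$. Its conditional mean is
$$\frac1p\sum_i\mathbf 1^T(D_i^TD_i)^{-1}R_{\partial i,i}=\frac1{pm}\sum_i\Big(\mathbf 1^T\Sigma_{\partial i,\partial i}^{-1}\Sigma_{\partial i,i}+o_P(1)\Big)=\frac{1+o_P(1)}m .$$
Here we used that $R_{ji}=\Sigma_{ji}-p^{-1/2}$, and that $\Sigma_{\partial i,\partial i}^{-1}\Sigma_{\partial i,i}$ is the vector of regression coefficients in row $i$ of $A$.

Thus $\mu=-(1+o_P(1))/m$. Block inversion gives $\|(\Theta-Y)^{-1}\|_2=O_P(m)=o_P(\sqrt p)$. Since $\|\widehat T\|_2=O_P(1)$, we conclude that $\|\widehat\Sigma_{\rm real}\|_2=o_P(\|\Sigma\|_2)$, which proves the claim. ∎
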